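# Sharp limits for nonstationary preconditioned iterative regularization with a priori parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donatelli and Hanke replaced the operator $T$ in the Tikhonov equations of iterated Tikhonov regularization by an approximation $C$ with $\|(C-T)z\|\le\rho\|Tz\|$. They left open the analysis for geometric parameters $\alpha_n=\alpha q^n$, $0<q<1$. We show that, for exact data, this iteration converges for all such pairs of operators if and only if $q\ge\rho^2/(1-\rho)^2$. Below this threshold the errors can grow exponentially while the residuals decay exponentially. The discrepancy principle with constant $\tau$ regularizes for all such pairs if and only if the inequality is strict and $\tau>(1-\rho^2)^{-1/2}$. In that case we determine the worst-case exponent under every Hölder source condition, and show that no stopping rule improves it. Finally, we characterize the nonincreasing parameter sequences for which convergence with exact data survives for some $\rho>0$.

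## 1 Introduction

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces, and suppose that the ill-posed equation

$$Tx=y \tag{1.1}$$

is solvable. Given data $y^\delta$ with $\|y^\delta-y\|\le\delta$, Donatelli and Hanke [6] approximate the solution $x^\dagger$ nearest to an initial guess $x_0$ by

$$x_{n+1}=x_n+h_n,\qquad h_n=C^*(CC^*+\alpha_nI)^{-1}r_n,\qquad r_n=y^\delta-Tx_n. \tag{1.2}$$

Here $C$ is an operator with easily solvable Tikhonov equations, such as a periodic convolution in image deblurring. We call the pair $(T,C)$ *$\rho$-close*, $0<\rho<1$, if

$$\|(C-T)z\|\le\rho\|Tz\|,\qquad z\in\mathcal X. \tag{1.3}$$

The iteration is stopped by the discrepancy principle, i.e., at the first index $n_\delta$ with $\|r_{n_\delta}\|\le\tau\delta$.

Two parameter choices are tested in [6]. The first is adaptive, and is proved there to regularize for $\rho<1/2$ and $\tau=(1+2\rho)/(1-2\rho)$. The second is

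$$\alpha_n=\alpha q^n,\qquad \alpha>0,\quad 0<q<1. \tag{1.4}$$

It gives restorations of the same quality without a parameter search in each step, but its convergence is left open in [6, Sect. 6].

Later extensions of the theory, e.g., [4, 5], retain an adaptive choice. For $C=T$ the situation is classical. Convergence for exact data holds if and only if $\sum1/\alpha_n=\infty$, cf. Brill and Schock [3], and Hanke and Groetsch [10] showed that (1.4) is order optimal for every $q$ and every Hölder source condition. Optimal rates with a priori parameters are also known for the Levenberg-Marquardt method [11, 12], under local smallness conditions on the nonlinearity. As far as we know, neither these results nor later ones settle what happens under (1.3).

We give matching convergence theorems and counterexamples. Put

$$\kappa=\frac{\rho}{1-\rho},\qquad \tau_\rho=\frac1{\sqrt{1-\rho^2}},\qquad \nu_*=\frac{2\log\kappa}{\log q}-1. \tag{1.5}$$

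For the choice (1.4), the following holds on the class of all $\rho$-close pairs.

- Convergence for exact data holds if and only if $q\ge\kappa^2$.
- The discrepancy principle regularizes if and only if $q>\kappa^2$ and $\tau>\tau_\rho$.
- In that case, the supremum of the Hölder exponents that can be guaranteed for $x^\dagger-x_0\in\mathcal R((T^*T)^{\nu/2})$ is $\mu/(\mu+1)$, where $\mu=\min\{\nu,1,\nu_*\}$. This remains so if the best of all iterates is selected.

Thus an arbitrarily small $\rho$ already causes saturation at $\delta^{1/2}$, and a small $q$ costs first accuracy and then convergence.

Section 2 introduces our main tool, an exact transformation of the error recursion. The positive results follow in Section 3 and the counterexamples in Section 4. Section 5 treats general nonincreasing parameters, and Section 6 is a summary.

## 2 A transformation of the iteration

We write $D=C-T$, $A=C^*C$, $\xi=y^\delta-y$, and $e_n=x^\dagger-x_n$. The letter $c$ denotes positive constants that do not depend on the indices or on the noise.

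Condition (1.3) implies $\mathcal N(T)=\mathcal N(C)$, so that all $e_n$ are orthogonal to this space. It also implies

$$\|Dz\|\le\kappa\|Cz\|, \tag{2.1a}$$

$$\|(T-\omega C)z\|\le\rho\|\omega Cz\| \tag{2.1b}$$

for all $z$, with $\omega=\tau_\rho^2$. The first inequality follows from $\|Cz\|\ge(1-\rho)\|Tz\|$. The second, like (1.3), is equivalent to $\|Cz\|^2-2\langle Cz,Tz\rangle+(1-\rho^2)\|Tz\|^2\le0$.

By (1.2),

$$(A+\alpha_n I)e_{n+1}=\alpha_ne_n+C^*(De_n-\xi). \tag{2.2}$$

The previous error enters twice on the right. For geometric parameters, its first occurrence can be removed by a convolution in $n$. Let

$$\gamma_n=\prod_{j=1}^n\frac1{1-q^j},\qquad \gamma=\lim_{n\to\infty}\gamma_n,\qquad \varphi_k=q^k\gamma_k,\qquad \psi_k=(-1)^kq^{k(k+1)/2}\gamma_k .$$

Euler's identities [8, Sect. 1.3] state that

$$\sum_{k\ge0}\psi_k\zeta^k=\prod_{j\ge1}(1-q^j\zeta)=\Big(\sum_{k\ge0}\varphi_k\zeta^k\Big)^{-1},\qquad|\zeta|<1/q. \tag{2.3}$$

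In particular, $\gamma\sum_k\psi_k=1$.

**Proposition 1** *Assume (1.4), and put $z_n=\sum_{k=0}^n\varphi_ke_{n-k}$ and $f=e_0+(q/\alpha)Ae_0$. Then*

$$(A+\alpha_nI)z_{n+1}=C^*(Dz_n-\gamma_n\xi)+\alpha_n\gamma_{n+1}f, \tag{2.4}$$

$$e_n=\sum_{k=0}^n\psi_kz_{n-k}. \tag{2.5}$$

*Proof:* Formula (2.5) follows from (2.3). With $\varphi_{-1}=0$, the definitions give

$$\varphi_k-q\varphi_{k-1}=q^k\varphi_k,\qquad \varphi_0+\dots+\varphi_n=\gamma_n .$$

Multiply (2.2), taken at index $j$, by $\varphi_{n-j}$ and sum over $j=0,\dots,n$. For $1\le i\le n+1$ we have $\varphi_{n+1-i}\alpha_{i-1}-\varphi_{n-i}\alpha_i=\alpha_n\varphi_{n+1-i}$. Hence the sum reads

$$(A+\alpha_nI)(z_{n+1}-\varphi_{n+1}e_0)-\alpha\varphi_ne_0=C^*(Dz_n-\gamma_n\xi).$$

Since $\varphi_{n+1}(A+\alpha_nI)e_0+\alpha\varphi_ne_0=\alpha_n\gamma_{n+1}f$, this is (2.4). □

For $C=T$ it is known that iterated Tikhonov approximations are extrapolated Tikhonov approximations, cf. [9]. What matters here is that the weights are scalars depending only on the difference of the indices, so that the term with $D$ keeps its form. Recursion (2.4) has the structure of Bakushinskii's iteratively regularized Gauss-Newton method [2].

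Note that $\sum_k|\psi_k|s^{-k}<\infty$ for every $s>0$. Therefore (2.5) transfers bounds $O(s^n)$ and $o(s^n)$ from $z_n$ to $e_n$, in any seminorm.

## 3 Convergence analysis for geometric parameters

In this section we assume (1.4) and $\kappa<1$. Of (1.3) we only use its consequences (2.1), with some $\omega>0$. By (2.1a), the seminorms $\|Tz\|$ and $\|Cz\|$ are equivalent.

For exact data, (2.2) is an implicit-explicit Euler scheme with step sizes $\beta_n=1/\alpha_n$. We begin with the energy estimate that is customary for such schemes, cf. [1]. Put

$$u_n=Ce_n,\qquad p_n=r_n-Ch_n=u_{n+1}-De_n,$$

so that $h_n=\beta_nC^*p_n$. Then $\|e_n\|^2\ge\|e_{n+1}\|^2+2\beta_n\langle p_n,u_{n+1}\rangle$, and $2\langle p_n,u_{n+1}\rangle=\|p_n\|^2+\|u_{n+1}\|^2-\|De_n\|^2$. Consequently,

$$\|e_{n+1}\|^2+\beta_n\|u_{n+1}\|^2+\beta_n\|p_n\|^2\le\|e_n\|^2+\kappa^2\beta_n\|u_n\|^2. \tag{3.1}$$

Moreover, for $l\ge m$,

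$$\|e_l\|^2=\langle e_l,e_m\rangle-\sum_{k=m}^{l-1}\beta_k\langle u_l,p_k\rangle. \tag{3.2}$$

Both relations hold for arbitrary positive parameters.

**Theorem 2** *If $q\ge\kappa^2$ and the data are exact, then $x_n\to x^\dagger$.*

*Proof:* By (3.1), the quantity $\|e_n\|^2+q\beta_n\|u_n\|^2$ decreases in step $n$ by at least $\varepsilon_n^2=\beta_n\|p_n\|^2$. Hence $\varepsilon_n\to0$, the errors are bounded, and $\|u_n\|\le cq^{n/2}$. As $e_n\perp\mathcal N(C)$, it follows that $e_n\to0$ weakly. Now (3.2) gives

$$\|e_l\|^2\le\langle e_l,e_0\rangle+c\sum_{k<l}q^{(l-k)/2}\varepsilon_k\longrightarrow0. \qquad\square$$

For noisy data we split $e_n=\bar e_n+\tilde e_n$. Here $\bar e_n$ is the error for exact data, and $\tilde e_n$ solves (2.2) with initial value zero.

**Proposition 3**

*(a) $\|T\bar e_n\|$ decays exponentially. If $q>\kappa^2$, then $\|T\bar e_n\|=o(q^{n/2})$.*

*(b) Let $q>\kappa^2$ and $e_0\in\mathcal R((T^*T)^{\nu/2})$, where $0<\nu\le1$ and $\nu\ne\nu_*$. Then, with $\mu=\min\{\nu,\nu_*\}$,*

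$$\|T\bar e_n\|\le cq^{n(\mu+1)/2},\qquad \|\bar e_n\|\le c\|T\bar e_n\|^{\mu/(\mu+1)}.$$

*(c) $\|T\tilde e_n\|\le c\delta$ and $\|\tilde e_n\|\le c\delta q^{-n/2}$.*

*Proof:* For $\xi=0$, (2.4) yields

$$\|Cz_{n+1}\|\le\kappa\|Cz_n\|+\gamma\eta_n,\qquad \eta_n=\|\alpha_nC(A+\alpha_nI)^{-1}f\|. \tag{3.3}$$

The functions $\alpha_n\lambda/(\lambda+\alpha_n)^2$ are bounded by one and tend to zero for each $\lambda\ge0$. Thus $\eta_n=o(q^{n/2})$ by the spectral theorem, and (a) follows from (3.3) and (2.5).

For (b) we use that $0\le B_1\le B_2$ implies $\mathcal R(B_1^{\nu/2})\subset\mathcal R(B_2^{\nu/2})$ for $0<\nu\le1$, a consequence of the Heinz inequality, cf. [7]. Since $T^*T\le4A$, both $e_0$ and $f$ belong to $\mathcal R(A^{\nu/2})$, and so $\eta_n\le cq^{n(\nu+1)/2}$. Because $\kappa=q^{(\nu_*+1)/2}$ and $\nu\neq\nu_*$, (3.3) gives $\|Cz_n\|\le cq^{n(\mu+1)/2}$. This proves the first bound.

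Next, (2.4) and the polar decomposition of $C$ show that $z_{n+1}=A^{\mu/2}w_{n+1}$ with

$$\|w_{n+1}\|\le\|A^{(1-\mu)/2}(A+\alpha_nI)^{-1}\|\,\|Dz_n\|+c\le\alpha_n^{-(1+\mu)/2}\|Cz_n\|+c .$$

The right-hand side is bounded. By (2.5), $\bar e_n$ is also the image under $A^{\mu/2}$ of a bounded sequence. The interpolation inequality gives the second bound.

Finally, for $e_0=0$ we obtain from (2.4) that

$$\|Cz_{n+1}\|\le\kappa\|Cz_n\|+\gamma\delta,\qquad \|z_{n+1}\|\le\alpha_n^{-1/2}(\kappa\|Cz_n\|+\gamma\delta),$$

which implies (c). □

The constant in (c) is too large to identify the admissible values of $\tau$. However, the discrepancy principle only needs one small residual, and these occur with bounded gaps.

**Proposition 4** *For every $\tau'>\tau_\rho$ there is an $L$, independent of $\delta$ and $\xi$, such that any $L$ consecutive indices include an $n$ with $\|T\tilde e_n+\xi\|\le\tau'\delta$.*

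*Proof:* We may take $\delta=1$. By (2.1a), $D=KC$ for an operator $K$ on $\mathcal Y$ with $\|K\|\le\kappa$. The operators $F_n=C(A+\alpha_nI)^{-1}C^*$ satisfy $0\le F_n\le F_{n+1}\le I$. Let $z_n$ be the transform of $\tilde e_n$, and put $g_n=-Cz_n/\gamma$. Then (2.4) gives

$$g_0=0,\qquad g_{n+1}=F_nv_n,\qquad v_n=Kg_n+(\gamma_n/\gamma)\xi .$$

In particular, $g_n$ and $v_n$ are bounded by $M=1/(1-\kappa)$.

We first show that $g_n$ is nearly constant on long intervals of indices. Call $\eta>0$ *admissible* if, for each $\ell$, every sufficiently long interval contains $\ell$ consecutive indices for which the $g_n$ lie in one closed ball of radius $\eta$. The required length must not depend on $\xi$ or on the position of the interval. Clearly $M$ is admissible.

Let $\eta$ be admissible, fix $\varepsilon>0$ and $\ell$, and put $R=M+\eta+1$. Every sufficiently long interval contains an interval $J$ of more than $\ell\lceil R^2/\varepsilon^2\rceil$ indices on which $1-\gamma_n/\gamma\le\varepsilon$ and $\|g_n-g\|\le\eta$ for some $g$. The vector $v=Kg+\xi$ satisfies $\|v\|\le R$, and $\|v_n-v\|\le\kappa\eta+\varepsilon$ on $J$.

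The numbers $\langle F_nv,v\rangle$ are nondecreasing and lie in $[0,R^2]$. Hence there are $j,\,j+\ell\in J$ with $\langle(F_{j+\ell}-F_j)v,v\rangle\le\varepsilon^2$. For $j\le n<j+\ell$ we have $0\le F_n-F_j\le I$, so that $\|(F_n-F_j)v\|\le\varepsilon$ and

$$\|g_{n+1}-F_jv\|\le\kappa\eta+2\varepsilon .$$

Thus every number above $\kappa\eta$ is admissible. Since $\kappa<1$, every positive number is.

Now fix $0<\varepsilon<1$, and choose $\ell$ with $\sum_{k>\ell}|\psi_k|\le\varepsilon$ and $1-\gamma_\ell/\gamma\le\varepsilon$. Every sufficiently long interval contains indices $n-\ell,\dots,n+1$ for which the $g_j$ lie in a ball of radius $\varepsilon$. From (2.5), $\gamma\sum_k\psi_k=1$, and $T=(I-K)C$ we obtain

$$C\tilde e_n=-F_nv_n+O(\varepsilon),\qquad r:=T\tilde e_n+\xi=(I-F_n)v_n+O(\varepsilon),$$

with constants depending only on $\kappa$ and $q$. As $F_n(I-F_n)\ge0$, it follows that $\langle r,C\tilde e_n\rangle\le c\varepsilon$.

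Put $a=\omega\|C\tilde e_n\|$. By (2.1b), $\|r-\omega C\tilde e_n\|\le1+\rho a$, and hence

$$\|r\|^2\le(1+\rho a)^2-a^2+2\omega c\varepsilon\le\frac1{1-\rho^2}+2\omega c\varepsilon .$$

For small $\varepsilon$ this is the assertion. □

**Theorem 5** *If $q>\kappa^2$ and $\tau>\tau_\rho$, then $n_\delta$ is finite for every $\delta>0$, and $x_{n_\delta}\to x^\dagger$ as $\delta\to0$.*

*Proof:* Fix $\tau'\in(\tau_\rho,\tau)$. Let $m_\delta$ be the least index such that $\|T\bar e_n\|\le(\tau-\tau')\delta$ for all $n\ge m_\delta$. Since $r_n=T\bar e_n+T\tilde e_n+\xi$, Proposition 4 gives $n_\delta\le m_\delta+L$. By Proposition 3(c),

$$\|\tilde e_{n_\delta}\|\le c\delta q^{-m_\delta/2},\qquad\|T\bar e_{n_\delta}\|\le c\delta. \tag{3.4}$$

As $\delta\to0$, the index $m_\delta$ either stays bounded or tends to infinity. In the latter case $(\tau-\tau')\delta<\|T\bar e_{m_\delta-1}\|=o(q^{m_\delta/2})$. In both cases $\tilde e_{n_\delta}\to0$.

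Given $\varepsilon>0$, Theorem 2 leaves only finitely many $n$ with $\|\bar e_n\|>\varepsilon$, and $T\bar e_n\ne0$ for each of them. By (3.4), none of them equals $n_\delta$ when $\delta$ is small. Hence $\bar e_{n_\delta}\to0$ as well. □

**Theorem 6** *Let $q>\kappa^2$, $\tau>\tau_\rho$, and $e_0\in\mathcal R((T^*T)^{\nu/2})$ with $\nu>0$. Put $\mu=\min\{\nu,1,\nu_*\}$. If $\nu_*\ne\min\{\nu,1\}$, then, as $\delta\to0$,*

$$\|e_{n_\delta}\|=O(\delta^{\mu/(\mu+1)}),\qquad n_\delta\le\frac{2}{\mu+1}\,\frac{\log\delta}{\log q}+O(1).$$

*If $\nu_*=\min\{\nu,1\}$, the same holds with any smaller positive number in place of $\mu$.*

*Proof:* Replace $\nu$ by $\min\{\nu,1\}$, or by any smaller positive number in the exceptional case. The first bound of Proposition 3(b) gives the stated estimate for $m_\delta$, and thus for $n_\delta$. The error estimate then follows from (3.4) and the second bound of Proposition 3(b). □

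The experiments in [6] use $q=0.7$ and $\tau=1.01$. These values are covered whenever (1.3) holds with $\rho\le0.14$, and the rate is then of optimal order for all $0<\nu\le1$.

The range of $\rho$ can be enlarged by rescaling the preconditioner.

**Corollary 7** *Let (1.3) hold with any $\rho<1$, and use $C/(1-\rho^2)$ instead of $C$ in (1.2). Then Theorems 2, 5, and 6 hold with $\kappa$ replaced by $\rho$, also in the definition of $\nu_*$.*

*Proof:* By (2.1b), the rescaled operator satisfies (2.1) with $\kappa=\rho$ and $\omega=1$. □

## 4 Counterexamples

We now show that the thresholds and the exponent in Theorems 2, 5, and 6 cannot be improved. Any $0<\rho<1$ is allowed.

Multiplying $T$, $C$, and $y^\delta$ by $s$, and $\alpha$ by $s^2$, does not change the iterates. We may therefore take $\alpha=1$. We also take $x_0=0$.

In the first two examples $\mathcal X=\mathcal Y=\ell^2$, with unit vectors $b_0,b_1,\dots$ and components $z^{(k)}$, and

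$$Cb_k=\sigma_kb_k,\qquad\sigma_k=q^{k/2}.$$

In the cosine basis, this is the periodic convolution of even functions with a Poisson kernel. The symbol $\asymp$ denotes two-sided bounds with positive constants.

### 4.1 Example 1

For $q<\theta<1$ and $\varepsilon\ge0$ let

$$Tz=Cz+z^{(0)}\Big(\theta b_0+\sum_{k\ge1}\frac\varepsilon k\,b_k\Big). \tag{4.1}$$

The iteration overshoots in the zeroth component, which therefore decays only like $\theta^n$. This component also feeds all others, where it is amplified like data noise.

Since $\|Tz\|\ge(1+\theta)|z^{(0)}|$, the pair is $\rho$-close if $\theta^2+\varepsilon^2\pi^2/6\le\rho^2(1+\theta)^2$. This holds for $\theta<\kappa$ and small $\varepsilon>0$, and also for $\theta=\kappa$ and $\varepsilon=0$.

The operator $T$ is compact and injective. We choose for $x^\dagger$ an eigenvector of $T^*T$ with nonzero zeroth component. It satisfies the source condition for every $\nu$. Moreover, $|x^{\dagger(k)}|\le c\sigma_k$, because $x^\dagger\in\mathcal R(T^*)$ and $Tb_k=\sigma_kb_k$ for $k\ge1$.

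**Proposition 8** *In this example let $\xi=0$, or $\xi=\delta b_N$ with $N\ge1$. The noise affects only the $N$th component of the errors, and the following holds.*

*(a) $|e_n^{(0)}|\asymp\theta^n$ for all $n\ge0$.*

*(b) If $\varepsilon>0$, then $|\bar e_k^{(k)}|\asymp k^{-1}(\theta/\sqrt q)^k$ for large $k$.*

*(c) If $\xi=d\,\theta^Nb_N$ with fixed $d>0$, then $\inf_{n\ge N}\|e_n\|\ge c(\theta/\sqrt q)^N$ for large $N$.*

*Proof:* Put $a_n=e_n^{(0)}$ and $\chi_m=q^m/(1+q^m)$. In components, (2.2) reads

$$a_{n+1}=\frac{q^n-\theta}{1+q^n}\,a_n,\qquad e_{n+1}^{(k)}=(1-\chi_{k-n})e_n^{(k)}-\frac{\chi_{k-n}}{\sigma_k}\Big(\frac\varepsilon k a_n+\xi^{(k)}\Big),\quad k\ge1. \tag{4.2}$$

This proves the first assertion. As $q<\theta<1$, no factor $q^n-\theta$ vanishes. Hence $a_n/(-\theta)^n$ is nonzero and converges to some $a\ne0$, which gives (a).

Solving (4.2) for $\xi=0$ we find

$$\bar e_k^{(k)}=O(\sigma_k)-\frac{\varepsilon}{k\sigma_k}\sum_{m=1}^ka_{k-m}\,q^m\prod_{i=1}^m\frac1{1+q^i}. \tag{4.3}$$

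By dominated convergence, the sum divided by $(-\theta)^k$ tends to

$$a\sum_{m\ge1}(-q/\theta)^m\prod_{i=1}^m\frac1{1+q^i}.$$

This limit is nonzero, because the terms alternate and decrease strictly in modulus. Since $q<\theta$, we also have $\sigma_k=o(\theta^k/(k\sigma_k))$. This proves (b).

For $n\ge N$, (4.2) represents $\bar e^{(N)}_{n+1}$ as a convex combination of $\bar e_n^{(N)}$ and a number of modulus at most $c\theta^N/(N\sigma_N)$. Together with (4.3) this gives

$$\sup_{n\ge N}|\bar e_n^{(N)}|=o(\theta^N/\sigma_N).$$

On the other hand, for $n\ge N$,

$$|\tilde e_n^{(N)}|=\frac{d\,\theta^N}{\sigma_N}\Big(1-\prod_{j<n}(1-\chi_{N-j})\Big)\ge\chi_1\frac{d\,\theta^N}{\sigma_N}.$$

This proves (c). □

**Theorem 9** *If $q<\kappa^2$, there is a $\rho$-close pair of compact injective operators, with $C-T$ of rank one, and there are exact data for which $\|e_n\|$ grows exponentially while $\|r_n\|$ decays exponentially. For this pair no stopping rule yields a regularization method.*

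*If $q=\kappa^2$, there is such a pair for which the discrepancy principle fails to regularize, whatever the value of $\tau$.*

*Proof:* Let $q<\kappa^2$. Decreasing $\rho$ if necessary, we may assume $\sqrt q<\kappa<1$. Take $\sqrt q<\theta<\kappa$ and a small $\varepsilon>0$ in (4.1). The errors grow by Proposition 8(b), and the residuals decay by Proposition 3(a). No error vanishes, by Proposition 8(a), so that $\inf_n\|e_n\|>0$. As $y^\delta=y$ is permitted for every $\delta$, no stopping rule can succeed.

If $q=\kappa^2$, take $\theta=\kappa$, $\varepsilon=0$, and $\xi=\delta b_N$ with $\delta=d\,\theta^N$. For a small fixed $d>0$, Proposition 8(a) gives

$$\|r_n\|\ge|e_n^{(0)}|>\tau\delta,\qquad n\le N.$$

Hence the iteration cannot stop before step $N$. By Proposition 8(c), all later errors exceed a positive constant that is independent of $N$, for large $N$. □

In particular, for $\rho\ge1/2$ every ratio $q\in(0,1)$ can lead to divergence. The restriction $\rho<1/2$ of [6] is therefore necessary for the geometric choice, unless $C$ is rescaled.

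### 4.2 Example 2

To obtain saturation we reverse the direction of the coupling:

$$Tz=Cz+\Big(\sum_{k\ge1}\frac{\rho}{2k}\,\sigma_kz^{(k)}\Big)b_0. \tag{4.4}$$

This pair is $\rho$-close by the Cauchy-Schwarz inequality, because $(Tz)^{(k)}=\sigma_kz^{(k)}$ for $k\ge1$.

Let $x^\dagger$ be a right singular vector for $\lambda=\|T\|\ge1$, so that $Tx^\dagger=\lambda u$ and $T^*u=\lambda x^\dagger$. In components, $u^{(0)}=\lambda x^{\dagger(0)}$ and

$$\sigma_kx^{\dagger(k)}=\lambda u^{(k)},\qquad \sigma_k\Big(u^{(k)}+\frac\rho{2k}u^{(0)}\Big)=\lambda x^{\dagger(k)},\qquad k\ge1.$$

It follows that $(\lambda^2-\sigma_k^2)\,x^{\dagger(k)}=\lambda^2\rho\,\sigma_kx^{\dagger(0)}/(2k)$. Thus $x^{\dagger(0)}\ne0$, and

$$|x^{\dagger(k)}|\asymp\sigma_k/k. \tag{4.5}$$

So $x^\dagger$ is arbitrarily smooth with respect to $T$, but has limited smoothness with respect to $C$.

**Theorem 10** *Let $q>\kappa^2$, $\nu>0$, $\mu=\min\{\nu,1,\nu_*\}$, and $s>\mu/(\mu+1)$. Then there are a $\rho$-close pair of compact injective operators, a solution $x^\dagger\in\mathcal R((T^*T)^{\nu/2})$, and data with noise levels $\delta_N\to0$, such that*

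$$\delta_N^{-s}\,\inf_{n\ge0}\|e_n\|\longrightarrow\infty .$$

*Proof:* If $\mu=1$, take Example 2. If $\mu=\nu<1$, take $T=C$ and $x^{\dagger(k)}=\sigma_k^\nu/(k+1)$, as in the classical lower bound. In both cases $|x^{\dagger(k)}|\asymp\sigma_k^\mu/k$ and $y^{(k)}=\sigma_kx^{\dagger(k)}$ for $k\ge1$.

Let the data be the orthogonal projection of $y$ onto $\operatorname{span}\{b_0,\dots,b_{N-1}\}$, so that $\delta_N\asymp\sigma_N^{\mu+1}/N$. This subspace is invariant under $T$ and $C=C^*$, and therefore contains all iterates. Hence $\|e_n\|\ge c\sigma_N^\mu/N$ for all $n$, and the claim follows.

There remains the case $\mu=\nu_*<1$, in which $q<\kappa<\sqrt q$. Take Example 1 with $q<\theta<\kappa$, a small $\varepsilon>0$, and $\xi=\delta_Nb_N$, where $\delta_N=\theta^N$. We apply part (a) of Proposition 8 to the finitely many indices not covered by (b), part (b) to the other $n<N$, and part (c) to $n\ge N$. Since $\theta<\sqrt q$, this gives, for large $N$,

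$$\inf_n\|e_n\|\ge\frac cN\Big(\frac\theta{\sqrt q}\Big)^N=\frac cN\,\delta_N^{\,1-\log q/(2\log\theta)}.$$

As $\theta\uparrow\kappa$, the exponent tends to $\nu_*/(\nu_*+1)<s$. It suffices to fix $\theta$ close to $\kappa$. □

The argument for Example 2 does not use (1.4). The barrier at $\delta^{1/2}$ thus applies to every choice of the parameters, including the adaptive one of [6].

### 4.3 Example 3

The last example concerns $\tau$. It uses that (1.3) allows an angle between the ranges of $T$ and $C$.

**Theorem 11** *If $\tau\le\tau_\rho$, there are a $\rho$-close pair and a solution such that, for every $0<\delta<1$ and suitable data, the discrepancy principle is never satisfied.*

*Proof:* Let $\mathcal X=\mathbb R$, $\mathcal Y=\mathbb R^2$, $Cz=(z,0)$, and $Tz=(z,\rho\tau_\rho z)$. Then $\|Tz\|=\tau_\rho|z|$, so that (1.3) holds with equality. Take $x^\dagger=1$ and $\xi=\delta(-\rho,1/\tau_\rho)$, which has norm $\delta$. By (2.2),

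$$e_{n+1}-\rho\delta=\frac{\alpha_n}{1+\alpha_n}(e_n-\rho\delta),$$

and so $e_n>\rho\delta$ for all $n$. The second component of $r_n$ therefore exceeds $\delta(\rho^2\tau_\rho+1/\tau_\rho)=\tau_\rho\delta$. □

An ill-posed version is obtained by taking the direct sum with any ill-posed problem for which $C=T$.

## 5 General parameter sequences

Let now $(\alpha_n)_n$ be any positive nonincreasing sequence, and put

$$\beta_n=1/\alpha_n,\qquad t_n=\sum_{j<n}\beta_j,\qquad Q=\sup_{n\ge1}t_{n+1}/t_n .$$

For $C=T$ every such sequence yields convergence. The condition $Q<\infty$ was used in [10] to obtain rates. With an approximate operator it decides convergence itself.

**Theorem 12** *Assume that the data are exact. If $Q<\infty$ and $\kappa<1/(4Q^2)$, then $x_n\to x^\dagger$ for every $\rho$-close pair. If $Q=\infty$, then for every $0<\rho<1$ there are a $\rho$-close pair of compact operators and a solution for which the iterates are unbounded.*

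*Proof:* Let $Q<\infty$. We supplement (3.1) by an estimate for the increments. Put $v_n=\alpha_nh_n=C^*p_n$ and $d_n=\alpha_n\|Ch_n\|^2$. Take the inner product of

$$p_{n+1}-p_n=-Ch_{n+1}+Dh_n$$

with $2\alpha_{n+1}Ch_{n+1}=2Cv_{n+1}$. Using (2.1a) and $\alpha_{n+1}\le\alpha_n$ we obtain

$$\|v_{n+1}\|^2+d_{n+1}\le\|v_n\|^2+\kappa^2d_n. \tag{5.1}$$

With all sums over $0\le n\le N$, let

$$U=\sum\beta_n\|u_n\|^2,\quad V=\sum\beta_n\|u_{n+1}\|^2,\quad P=\sum\beta_n\|p_n\|^2,\quad G=\sum t_{n+1}^2d_n .$$

Multiply (5.1) by $t_{n+1}^2$ and sum over $n<N$. Since $t_0=0$ and

$$(t_{n+1}^2-t_n^2)\|v_n\|^2\le2t_{n+1}\beta_n\|v_n\|^2=2t_{n+1}\langle p_n,Ch_n\rangle,$$

this gives $\sum t_n^2d_n\le2\sqrt{PG}+\kappa^2G$. With $G_0=t_1^2d_0$, and as $\kappa Q\le1/2$, we conclude that

$$G\le G_0+2Q^2\sqrt{PG}+\kappa^2Q^2G\le G_0+4Q^4P+G/2 .$$

Next, $u_n=u_{n+1}+Ch_n$ and $\beta_n\le t_{n+1}$ imply

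$$U\le2V+2G\le4G_0+16Q^4(V+P).$$

On the other hand, summing (3.1) gives $\|e_{N+1}\|^2+V+P\le\|e_0\|^2+\kappa^2U$. Because $16Q^4\kappa^2<1$, the quantities $U$, $P$, and $\|e_{N+1}\|$ are bounded uniformly in $N$.

By (3.1), the norms $\|e_n\|$ now converge. Also $u_n\to0$, so that $e_n\to0$ weakly. If some $u_n$ vanishes, then so do $e_n$ and all later errors. Otherwise we select minimal residuals, as in the proof of [6, Thm. 4]: there are infinitely many $l$ with $\|u_l\|\le\|u_k\|$ for all $k\le l$. Letting $l\to\infty$ along these indices in (3.2) yields

$$\lim_{n\to\infty}\|e_n\|^2\le\sum_{k\ge m}\beta_k\|u_k\|\,\|p_k\|$$

for every $m$. The series converges, and hence $e_n\to0$.

Now let $Q=\infty$, and choose increasing indices $n_k\ge1$ with $\beta_{n_k}\ge k^4t_{n_k}$. Let $C$ and $T$ be the direct sums, over $k\ge1$, of the blocks

$$C_k=\begin{pmatrix}t_n^{-1/2}&0\\0&\beta_n^{-1/2}\end{pmatrix},\qquad T_k=\begin{pmatrix}t_n^{-1/2}&0\\ \rho\,t_n^{-1/2}&\beta_n^{-1/2}\end{pmatrix},\qquad n=n_k .$$

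These operators are compact and $\rho$-close. Let $e_0$ have the blocks $(1/k,0)$, and denote the $k$th block of $e_j$ by $(a_j,a_j')$. For $n=n_k$, (2.2) gives

$$a_n=\frac1k\prod_{j<n}\Big(1+\frac{\beta_j}{t_n}\Big)^{-1}\ge\frac1{3k},\qquad 2a'_{n+1}=a'_n-\rho\,(\beta_n/t_n)^{1/2}a_n .$$

Therefore $2\|e_{n_k+1}\|+\|e_{n_k}\|\ge\rho k/3$. □

## 6 Summary

Under the closeness condition (1.3), the geometric variant of the Donatelli-Hanke iteration with the discrepancy principle regularizes for all pairs exactly when $q>\kappa^2$ and $\tau>\tau_\rho$. For $q>\kappa$ it is then order optimal up to the rate $\delta^{1/2}$, whose exponent no parameter choice can improve in general. As $q$ decreases from $\kappa$ to $\kappa^2$, the best guaranteed exponent falls from $1/2$ to zero. Below $\kappa^2$ the iteration can diverge although its residuals decay exponentially.

These are worst-case statements over all $\rho$-close pairs. We have not addressed whether a particular blurring matrix satisfies (1.3). We have also not determined the precise rate in the exceptional case of Theorem 6, beyond its exponent, or the best bound on $\kappa$ in Theorem 12.
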